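# A single contraction behind a three-step algorithm for generalized variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zhang's strong convergence theorem for a three-step algorithm for a system of generalized variational inequalities with relaxed cocoercive, Lipschitz continuous operators. Once two unknowns are eliminated, the algorithm is the Mann iteration of one contraction. The printed statement needs two corrections: a misprint in the system must be removed, and the inequality imposed on the constants must be strict. Examples show that the statement is false if either correction is omitted.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** variational inequality; relaxed cocoercive mapping; contraction; Mann iteration

## 1 Introduction

Projection methods solve a variational inequality by rewriting it as a fixed point equation. For systems of two inequalities with relaxed cocoercive operators, such methods were studied by Verma [1], Chang *et al.* [2] and Huang and Noor [3]. Zhang [4, Theorem 3.1] treated a system of three inequalities by a partly implicit three-step algorithm. That proof, the only one known to us, follows the errors of the three sequences through nineteen numbered estimates and ends with a lemma on recursive inequalities.

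Related problems have been reduced to the study of one mapping. Ceng *et al.* [5] encoded a system of two inequalities as the fixed point problem of a composite operator. Saeidi [6] used the contraction principle to show that a variational inequality with a relaxed $(\gamma,\delta)$-cocoercive, $\beta$-Lipschitz operator has exactly one solution when $\delta>\gamma\beta^2$. Soori *et al.* [7] shortened the analysis of a viscosity algorithm by observing that a threefold composite is a contraction.

Here we apply the composite operator idea to Zhang's algorithm as well as to the system. Inverting the two implicit steps turns the whole algorithm into the Mann iteration [8] of one mapping $S$. The condition on the constants then says that an evident Lipschitz bound for $S$ is less than one, and only one estimate on the iterates is needed.

The statement in [4] also allows equality in that condition. **In the equality case the statement is false** (Example 3.4). We prove it whenever the inequality is strict, which is the whole range in which the argument of [4] is valid.

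Throughout, $H$ is a real Hilbert space, $I$ is the identity, and $C\subset H$ is closed and convex. We assume that $C$ has more than one point, since otherwise there is nothing to prove. We use two standard properties of the metric projection $P_C$ [9]: it is nonexpansive, and for $p\in C$ and $w\in H$,

$$p=P_Cw\iff \langle p-w,x-p\rangle\ge 0\quad\forall x\in C. \tag{1.1}$$

For $\gamma,\delta>0$, a mapping $F:C\to H$ is *relaxed $(\gamma,\delta)$-cocoercive* when

$$\langle Fu-Fv,u-v\rangle\ge-\gamma\|Fu-Fv\|^2+\delta\|u-v\|^2\quad\forall u,v\in C.$$

Fix $s,t,r>0$ and mappings $T_i:C^3\to H$, $f_i:C\to H$, $g_i:C\to C$ for $i=1,2,3$. The system asks for $(x^*,y^*,z^*)\in C^3$ such that, for every $x\in C$,

$$\begin{cases}
\langle sT_1(y^*,z^*,x^*)+g_1(x^*)-f_1(y^*),\,x-g_1(x^*)\rangle\ge0,\\
\langle tT_2(z^*,x^*,y^*)+g_2(y^*)-f_2(z^*),\,x-g_2(y^*)\rangle\ge0,\\
\langle rT_3(x^*,y^*,z^*)+g_3(z^*)-f_3(x^*),\,x-g_3(z^*)\rangle\ge0.
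\end{cases}\tag{1.2}$$

By (1.1), this is the same as

$$\begin{cases}
g_1(x^*)=P_C\big(f_1(y^*)-sT_1(y^*,z^*,x^*)\big),\\
g_2(y^*)=P_C\big(f_2(z^*)-tT_2(z^*,x^*,y^*)\big),\\
g_3(z^*)=P_C\big(f_3(x^*)-rT_3(x^*,y^*,z^*)\big).
\end{cases}\tag{1.3}$$

In [4], the last two inequalities of (1.2) are printed with $x-g_2(x^*)$ and $x-g_3(x^*)$. This is a misprint: that paper identifies its system with (1.3) and works only with (1.3). See also Remark 3.6. Moreover, [4] asks that the system hold for all $s,t,r>0$, whereas we need it only for the values used in the algorithm.

## 2 Preliminaries

We recall the algorithm of [4], one elementary estimate, and the hypotheses on the $T_i$.

**Algorithm 2.1** Given $\{\alpha_n\}\subset[0,1]$ and $(x_0,y_0,z_0)\in C^3$, the iterates satisfy, for $n\ge0$,

$$\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(x_n-g_1(x_n)+P_C(f_1(y_n)-sT_1(y_n,z_n,x_n))\big),\\
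g_3(z_{n+1})=P_C\big(f_3(x_{n+1})-rT_3(x_{n+1},y_n,z_n)\big),\\
g_2(y_{n+1})=P_C\big(f_2(z_{n+1})-tT_2(z_{n+1},x_n,y_n)\big).
\end{cases}$$

As in [4], speaking of sequences generated by this algorithm presupposes that they exist and lie in $C$. Corollary 3.3 gives two cases in which this is automatic.

Write $\operatorname{Lip}F$ for the least Lipschitz constant of $F$ on its domain. Sums and compositions are taken wherever they are defined, so that for Lipschitz mappings

$$\operatorname{Lip}(F\pm G)\le\operatorname{Lip}F+\operatorname{Lip}G,\qquad \operatorname{Lip}(FG)\le\operatorname{Lip}F\cdot\operatorname{Lip}G.$$

The next computation is standard; it appears, for example, in [4, 6].

**Lemma 2.2** *If $F:C\to H$ is relaxed $(\gamma,\delta)$-cocoercive and $\beta$-Lipschitz, and $\tau>0$, then*

$$\operatorname{Lip}(I-\tau F)\le\Theta(\tau;\gamma,\delta,\beta):=\sqrt{1-2\tau\delta+(2\tau\gamma+\tau^2)\beta^2}.$$

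*Proof* For $u,v\in C$, put $d=u-v$ and $e=Fu-Fv$. Then

$$\|d-\tau e\|^2=\|d\|^2-2\tau\langle e,d\rangle+\tau^2\|e\|^2\le(1-2\tau\delta)\|d\|^2+(2\tau\gamma+\tau^2)\|e\|^2,$$

and $\|e\|\le\beta\|d\|$. □

**Definition 2.3** ([4, Definitions 2.7 and 2.8]) We call $T:C^3\to H$ *relaxed $(\gamma,\delta)$-cocoercive and $\beta$-Lipschitz in the first variable* if, for all $(x,y,z),(x',y',z')\in C^3$, the difference $e=T(x,y,z)-T(x',y',z')$ satisfies

$$\langle e,x-x'\rangle\ge-\gamma\|e\|^2+\delta\|x-x'\|^2,\qquad \|e\|\le\beta\|x-x'\|.$$

Taking $x=x'$ gives $e=0$. Such a $T$ therefore depends only on its first variable, and we regard it as a relaxed $(\gamma,\delta)$-cocoercive, $\beta$-Lipschitz mapping $C\to H$. The use of this kind of Lipschitz condition has been criticized before by Benhadid [10].

## 3 Main results

**Theorem 3.1** *For $i=1,2,3$, suppose that*

- *$T_i:C^3\to H$ is relaxed $(\gamma_i,\delta_i)$-cocoercive and $\beta_i$-Lipschitz in the first variable;*
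- *$f_i:C\to H$ is relaxed $(\eta_i,\rho_i)$-cocoercive and $\lambda_i$-Lipschitz;*
- *$g_i:C\to C$ is relaxed $(\bar\eta_i,\bar\rho_i)$-cocoercive and $\bar\lambda_i$-Lipschitz.*

*With $(\tau_1,\tau_2,\tau_3)=(s,t,r)$, define $\theta_1,\dots,\theta_9$ by*

$$\theta_{3i-2}=\Theta(\tau_i;\gamma_i,\delta_i,\beta_i),\qquad \theta_{3i-1}=\Theta(1;\eta_i,\rho_i,\lambda_i),\qquad \theta_{3i}=\Theta(1;\bar\eta_i,\bar\rho_i,\bar\lambda_i).$$

*Let $(x^*,y^*,z^*)$ solve* (1.2), *and let $\{x_n\},\{y_n\},\{z_n\}\subset C$ be generated by Algorithm* 2.1. *If*

(a) $\sum_{n=0}^\infty\alpha_n=\infty$,

(b) $\theta_6<1$ *and* $\theta_9<1$,

(c) $(\theta_1+\theta_2)(\theta_4+\theta_5)(\theta_7+\theta_8)<(1-\theta_3)(1-\theta_6)(1-\theta_9)$,

*then $x_n\to x^*$, $y_n\to y^*$ and $z_n\to z^*$ in norm.*

*Proof* Put $A_i=P_C(f_i-\tau_iT_i)$. Since $f_i-\tau_iT_i=(I-\tau_iT_i)-(I-f_i)$, Lemma 2.2 gives

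$$\operatorname{Lip}A_i\le\theta_{3i-2}+\theta_{3i-1},\qquad \operatorname{Lip}(I-g_i)\le\theta_{3i}.$$

The second bound yields $\|g_i(u)-g_i(v)\|\ge(1-\theta_{3i})\|u-v\|$. So by (b), for $i=2,3$ the mapping $g_i$ has an inverse on $g_i(C)$, with $\operatorname{Lip}g_i^{-1}\le1/(1-\theta_{3i})$. On their natural domains, define

$$Z=g_3^{-1}A_3,\qquad Y=g_2^{-1}A_2Z,\qquad S=(I-g_1)+A_1Y.$$

These mappings are Lipschitz, and by (c),

$$\operatorname{Lip}S\le q:=\theta_3+(\theta_1+\theta_2)\,\frac{\theta_4+\theta_5}{1-\theta_6}\,\frac{\theta_7+\theta_8}{1-\theta_9}<1.$$

System (1.3) and Algorithm 2.1 say that $x^*$ and every $x_n$ with $n\ge1$ lie in these domains, and that

$$\begin{aligned}
z^*&=Zx^*,& y^*&=Yx^*,& x^*&=Sx^*,\\
z_n&=Zx_n,& y_n&=Yx_n,& x_{n+1}&=(1-\alpha_n)x_n+\alpha_nSx_n.
\end{aligned}$$

Hence, for $n\ge1$,

$$\|x_{n+1}-x^*\|\le(1-\alpha_n+\alpha_nq)\|x_n-x^*\|\le e^{-(1-q)\alpha_n}\|x_n-x^*\|. \tag{3.1}$$

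Iterating and using (a), we get $x_n\to x^*$. Since $Y$ and $Z$ are Lipschitz, $y_n\to y^*$ and $z_n\to z^*$. □

**Remark 3.2** The constants $\theta_j$ are those of [4], and the first inequality in (3.1) is the one reached at the end of the proof there. The saving comes from eliminating $y_n$ and $z_n$ first, so that $q$ can be read off the formula for $S$.

The identity is relaxed $(1,2)$-cocoercive and $1$-Lipschitz, and $\Theta(\tau;1,2,1)=|1-\tau|$. Thus an $f_i$ or $g_i$ equal to $I$ contributes $\theta_j=0$. Corollaries 3.3–3.6 of [4], with strict inequality in their last condition, are therefore special cases of Theorem 3.1.

The mapping $S$ also gives existence, which [4] assumes, in two common situations.

**Corollary 3.3** *Let $T_i,f_i,g_i$ be as in Theorem* 3.1 *and assume* (a)–(c). *If $C=H$, or if $g_1=g_2=g_3=I$, then* (1.2) *has exactly one solution. From every starting point, Algorithm* 2.1 *is well defined and converges strongly to that solution.*

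*Proof* In both cases $g_2$ and $g_3$ are bijections of $C$. Indeed, when $C=H$, the equation $g_i(u)=w$ is the fixed point equation of the contraction $u\mapsto(I-g_i)u+w$. Also, in both cases, $u-g_1(u)+A_1v\in C$ for all $u,v\in C$. So the algorithm is well defined, and $S$ is a contraction of $C$ into itself. The solutions of (1.3) are exactly the triples $(x,Yx,Zx)$ with $Sx=x$. Banach's contraction principle and Theorem 3.1 finish the proof. □

The rest of this section is not needed for the proof. It shows that the two corrections to the printed statement are unavoidable. In [4], condition (c) has $\le$ in place of $<$. Equality means $q=1$, and then (3.1) says only that the error does not increase.

**Example 3.4** Let $H=C=\mathbb R$, $T_i(x,y,z)=x$, $f_i=g_i=I$ and $(s,t,r)=(3,2,\tfrac12)$. By Remark 3.2 we may take $\theta_1=2$, $\theta_4=1$, $\theta_7=\tfrac12$ and all other $\theta_j=0$. Then (b) holds, and both sides of (c) equal $1$. The triple $(0,0,0)$ solves the system for all positive parameters, with or without the misprint. The algorithm reads

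$$x_{n+1}=(1-\alpha_n)x_n-2\alpha_ny_n,\qquad z_{n+1}=\tfrac12x_{n+1},\qquad y_{n+1}=-z_{n+1}.$$

Started at $(1,-\tfrac12,\tfrac12)$, it is constant for every choice of $\{\alpha_n\}$, so it does not converge to $(0,0,0)$. Thus Theorem 3.1 and Corollaries 3.3–3.6 of [4] fail in the equality case.

This failure is not special to the constants just chosen.

**Example 3.5** Prescribe $s,t,r>0$ and any $\theta_1,\dots,\theta_9\ge0$ with $\theta_3,\theta_6,\theta_9<1$. Let $H=C=\mathbb C$ with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$, let $\omega$ be a nonreal cube root of unity, and put

$$T_iu=\tau_i^{-1}(1-\omega\theta_{3i-2})u,\qquad f_i(u)=(1+\omega\theta_{3i-1})u,\qquad g_i(u)=(1-\theta_{3i})u.$$

Multiplication by $c\ne0$ is $|c|$-Lipschitz and relaxed $(\gamma,\delta)$-cocoercive with $\delta=\operatorname{Re}c+\gamma|c|^2$, which is positive for large $\gamma$. For these constants, $\Theta(\tau;\gamma,\delta,|c|)=|1-\tau c|$. So the nine mappings realize the prescribed $\theta_j$, and $(0,0,0)$ is a solution.

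Here $A_i=\omega(\theta_{3i-2}+\theta_{3i-1})I$. Since $\omega^3=1$, we get $S=qI$, with $q$ given by the formula in the proof of Theorem 3.1. Starting from $(1,Y(1),Z(1))$, we obtain

$$x_n=\prod_{k=0}^{n-1}\big(1-(1-q)\alpha_k\big).$$

If (c) holds, the first inequality in (3.1) is therefore an equality. If (c) fails, then $q\ge1$, and $x_n\ge1$ for all $n$ and every choice of $\{\alpha_n\}$.

**Remark 3.6** The misprint noted after (1.3) must be corrected even when (c) is strict. Take $H=\mathbb R$, $C=[0,\infty)$ and $f_1(u)=u-1$, and let the other eight mappings be the identity. At $(x^*,y^*,z^*)=(0,1,0)$, the inequalities as printed in [4] read $sx\ge0$, $x\ge0$ and $0\ge0$. They hold for all $x\in C$ and all $s,t,r>0$. For $s=t=r=1$ we may take every $\theta_j=0$, yet the algorithm gives $y_n=0\ne y^*$ for all $n\ge1$.
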